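\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{float,enumitem,algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\allowdisplaybreaks[3]

\newcommand{\X}{{\mathcal X}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\mathrm{dom}\,}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\title{The operation complexity of local minimax points in
nonconvex-strongly-concave constrained minimax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex-strongly-concave minimax problems in which $m$ constraints couple the two variables. The known complexity bounds for these problems concern KKT points, at which the hyper-objective can still have a steep descent direction. We determine the cost of excluding such descent, that is, of finding a point that minimizes the hyper-objective up to $\eps\delta$ over its $\delta$-neighborhood. When $\delta$ is a small constant multiple of $\eps$, the \emph{operation complexity} of this task is $\eps^{-2-m/2}$, up to logarithmic factors. When $\delta\le\eps^4$, the task is an approximate form of directional stationarity, and for additively separable coupling its complexity is $\eps^{-2-(m-1)/2}$, up to powers of $\log\delta^{-1}$. The upper bounds are attained by deterministic first-order methods and do not depend on the dimensions. The lower bounds hold for all randomized methods, even with linear constraints.
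\end{abstract}

\section{Introduction}

This paper is concerned with the constrained minimax problem
\begin{equation}\label{prob}
\min_{c(x)\leq 0}\ \max_{d(x,y)\leq 0}\ \{F(x,y):=f(x,y)+p(x)-q(y)\},
\end{equation}
where $x\in\R^n$, $y\in\R^{n'}$, $c$ has $l$ components and $d$ has $m$ components. We write $\X=\dom p$ and $\Y=\dom q$, and work in the setting of Lu and Mei \cite{LM}.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item $p$ and $q$ are proper closed convex functions with computable proximal operators, and $\X,\Y$ are compact.
\item On $\X\times\Y$, the function $f$ is $L_{\nabla f}$-smooth and $\sigma$-strongly concave in $y$, while $F$ is $L_F$-Lipschitz in $x$ and satisfies $\sup F-\inf F\le\Delta$.
\item $c$ is $L_c$-Lipschitz and $L_{\nabla c}$-smooth on $\X$, $d$ is $L_d$-Lipschitz and $L_{\nabla d}$-smooth on $\X\times\Y$, and every $d_i$ is convex in $y$.
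\item There is $\delta_d>0$ such that every $x\in\X$ admits $\hat y_x\in\Y$ with $d_i(x,\hat y_x)\le-\delta_d$ for all $i$.
\end{enumerate}
\end{assumption}

For each $x\in\X$ the inner problem has a unique solution $y^*(x)$. Problem \eqref{prob} therefore asks to minimize the \emph{hyper-objective} $\Phi(x):=F(x,y^*(x))$ subject to $c(x)\le0$. Models of this kind describe, for example, attacks on resource allocation and network flows, and solving them globally is NP-hard \cite{THZ}.

Complexity theory for \eqref{prob} has so far been a theory of KKT points. For linear coupling, methods with iteration bounds of order $\eps^{-2}$ were given in \cite{THZ,ZXD} under strong concavity and, in \cite{THZ}, strong convexity. For nonlinear coupling, Lu and Mei developed augmented Lagrangian (AL) methods that find an $\eps$-KKT point in $\cO(\eps^{-4}\log\eps^{-1})$ operations in the concave case \cite{LM2} and $\cO(\eps^{-3.5}\log\eps^{-1})$ operations in the strongly concave case \cite{LM}. A single-loop method without the logarithmic factors was proposed in \cite{ALDER}, and a reformulation as a minimization problem was studied in \cite{HTWX}.

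With coupled constraints, however, a KKT point need not be locally optimal even to first order. In the problem
\[
\min_{x\in[-1,1]}\ \max_{y\in[-2,0],\ y\le x}\ y-y^2/2,
\]
the origin is an exact KKT point with multiplier zero, yet $\Phi(x)=x-x^2/2$ for $x\le0$. The reason is that the KKT conditions test one multiplier of the inner problem, whereas local optimality involves all of them. Spurious KKT points were recently emphasized in \cite{SPACO}, where stronger necessary conditions are established for the accumulation points of a penalty method. The points one would like to compute are the local minimax points of \cite{JNJ,DZ,MY}, which here correspond to local minimizers of $\Phi$. A similar issue arises in difference-of-convex programming, where directionally stationary accumulation points are obtained by enumerating finitely many nearly active pieces \cite{PRA} or by random perturbation \cite{FY,GH}. We are not aware of a published upper or lower operation complexity bound for local minimax points of \eqref{prob}.

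We prove matching bounds, and find that their exponent is governed by the number $m$ of coupled constraints. Call $x$ an $(\eps,\delta)$-local minimax point if it is nearly feasible and no feasible point within distance $\delta$ improves $\Phi(x)$ by more than $\eps\delta$ (Definition \ref{def}). Our contributions are the following.

\begin{itemize}
\item Under the assumptions of \cite{LM}, we find such a point in $\tO(\eps^{-2-m/2})$ operations, for every radius $\delta$ up to a constant multiple of $\eps$. The main tool is a set of $\cO(\eps^{-m/2})$ multipliers, computed by AL steps at a single point, that represents $\Phi$ to accuracy $\eps\delta$ on a whole $n$-dimensional ball.
\item For $\delta=\Theta(\eps)$, we show that every randomized method needs $\Omega(\eps^{-2-m/2})$ operations. Each coupled constraint thus costs a factor of $\eps^{-1/2}$, in contrast to KKT points, whose exponent is bounded independently of $m$.
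\item For arbitrarily small radii, and for directional stationarity, we prove the lower bound $\Omega(\eps^{-2-(m-1)/2})$. We attain it, up to logarithmic factors, when $\delta\le\eps^4$ and $d$ is a function of $x$ plus a function of $y$. This includes all linear coupled constraints.
\end{itemize}

Subsection \ref{notation} fixes the terminology. Section \ref{sec:search} develops the multiplier search, and Section \ref{sec:main} builds our methods from it. The lower bounds are stated in Section \ref{sec:lower}. Section \ref{sec:proofs} contains the proofs, and Appendix \ref{app} treats the convex subproblems.

\subsection{Notation and terminology}\label{notation}

The norm $\|\cdot\|$ is Euclidean, $\B(x,t)$ is a closed ball, $\B_r^+=\{\lambda\ge0:\|\lambda\|\le r\}$, and $[\cdot]_+$ is the componentwise positive part. A mapping is $L$-smooth if its derivative is $L$-Lipschitz. An $\eta$-minimizer is a feasible point whose value is within $\eta$ of the minimum. A \emph{box} is a product of closed intervals, which may be degenerate or unbounded. The \emph{slope} of a function $g$ on a set $Z$ at $x\in Z$ is
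\[
\limsup_{Z\ni x'\to x}\ [g(x)-g(x')]_+/\|x-x'\|,
\]
understood as zero if $x$ is isolated.

An \emph{operation} is one evaluation of $f,c,d,p,q$, of $\nabla f,\nabla c,\nabla d$, or of the proximal operator of a positive multiple of $p$ or $q$. The constants in $\cO(\cdot)$ depend on $m$, $l$, the constants in our assumptions, the diameters of $\X$ and $\Y$, and the maxima of $\|c\|,\|d\|,\|\nabla f\|$. They do not depend on $n$ or $n'$. The notation $\tO(\cdot)$ also hides powers of $\log\eps^{-1}$ and $\log\delta^{-1}$. After enlarging them if necessary, we take $\Delta,L_d>0$ and $L_{\nabla f}\ge1$.

\begin{defi}\label{def}
A point $x\in\X$ is an $(\eps,\delta)$-local minimax point of \eqref{prob} if $\|[c(x)]_+\|\le\eps\delta$ and
\[
\Phi(x)\le\Phi(x')+\eps\delta\qquad\text{for all }x'\in\X\cap\B(x,\delta)\text{ with }c(x')\le0.
\]
A feasible point is $\eps$-directionally stationary if the slope of $\Phi$ on $\{x\in\X:c(x)\le0\}$ at that point is at most $\eps$.
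\end{defi}

The first notion is the approximate local minimum of \cite{DSZ}, applied to $\Phi$. The range $\delta=\cO(\eps)$ corresponds to what is called the local regime there.

\section{A multiplier search for the local subproblem}\label{sec:search}

This section shows how to minimize $\Phi$ globally over a small ball. The constraint $c(x)\le0$ is handled by an exact penalty. For this we use the generalized Mangasarian--Fromovitz condition and the nearly feasible point assumed in \cite{LM}.

\begin{assumption}\label{a2}
There are $\delta_c,\theta>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $x\in\X$ and $\|[c(x)]_+\|\le\theta$, then some unit vector $v$ in the tangent cone of $\X$ at $x$ satisfies $\langle v,\nabla c_i(x)\rangle\le-\delta_c$ for all $i$ with $c_i(x)\ge-\theta$.
\item A point $x^0\in\X$ with $\|[c(x^0)]_+\|\le\theta/2$ is available.
\end{enumerate}
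\end{assumption}

For $\lambda\ge0$ let
\[
\cL(x,y,\lambda)=f(x,y)-q(y)-\langle\lambda,d(x,y)\rangle,\qquad \psi(x,\lambda)=\max_y\cL(x,y,\lambda),
\]
and let $y(x,\lambda)$ be the unique maximizer. By Assumption \ref{a1}(iv), the inner problem has a multiplier, and every multiplier $\lambda$ satisfies $\Phi(x)\ge F(x,\hat y_x)+\delta_d\|\lambda\|_1$. This gives the familiar representation (cf.\ \cite{THZ,HTWX})
\begin{equation}\label{dual}
\Phi(x)=p(x)+\min_{\lambda\in\B_r^+}\psi(x,\lambda),\qquad r:=\Delta/\delta_d.
\end{equation}
In particular, $\Phi$ is Lipschitz on $\X$ with constant $L_\Phi:=L_F+rL_d$. We set
\begin{align}
&\ell=L_{\nabla f}+rL_{\nabla d},\qquad \varrho=1+\frac{2\Delta}{\theta}+\frac{2L_\Phi+2}{\delta_c},\qquad L=\ell+\frac{\ell^2}{\sigma}+\varrho L_{\nabla c},\notag\\
&\Psi(x)=\Phi(x)+\varrho\|[c(x)]_+\|,\qquad S(x,\tau)=\{\xi\in\X:\Psi(\xi)+\tau\|\xi-x\|\le\Psi(x)\},\notag\\
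&u_x(x')=d(x',y^*(x'))-d(x,y^*(x')).\label{ux}
\end{align}
The function $\Psi$ is Lipschitz with constant $L_\Psi:=L_\Phi+\varrho L_c$, and $\|u_x(x')\|\le L_d\|x'-x\|$. Each $\lambda\in\B_r^+$ yields the strongly convex model
\begin{align*}
M_{x,\lambda}(\xi)={}&p(\xi)+\varrho\|[c(x)+\nabla c(x)^T(\xi-x)]_+\|+\psi(x,\lambda)\\
&+\langle\nabla_x\cL(x,y(x,\lambda),\lambda),\xi-x\rangle+\tfrac L2\|\xi-x\|^2 .
\end{align*}

We will see that a multiplier is good for $x'$ whenever it is good for $x$ with the inner constraints shifted by $u_x(x')$. It is therefore enough to cover an $m$-dimensional set of shifts, which is what Algorithm \ref{alg1} does. Its basic form has $\tau=0$, $\mathscr U=\{\R^m\}$ and $A=\X$. The other choices are needed only for small radii.

\begin{algorithm}[H]
\caption{A multiplier search}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x\in\X$, $\alpha\in(0,1)$, $t\in(0,\alpha/(16L)]$, $\tau\in[0,1]$, a finite family $\mathscr U$ of boxes in $\R^m$, and $A\subseteq\X$. Put $\eta=\alpha t/16$ and $E=\Psi+\tau\|\cdot-x\|$.
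\FOR{each box of $\mathscr U$ that meets $[-L_dt,L_dt]^m$}
\STATE Write the intersection as $\prod_i[b_i,b_i+s_i]$, and put $K=\max\{1,\lceil\sqrt{r\|s\|_1/\eta}\,\rceil\}$.
\STATE For each $v\in\prod_i\{b_i+(2k-1)s_i/K:k=1,\dots,K\}$, find an $(\eta/2)$-minimizer $\lambda$ of
\begin{equation}\label{ALstep}
\min_{\lambda\in\B_r^+}\ \psi(x,\lambda)-\langle v,\lambda\rangle+\frac1{2r}\sum_{i=1}^ms_i\lambda_i^2,
\end{equation}
and then an $\eta$-minimizer $\xi$ of $M_{x,\lambda}+\tau\|\cdot-x\|$. Keep $\xi$ as a candidate if $\xi\in A$.
\ENDFOR
\STATE Estimate $E$ from above at the candidates and from below at $x$, with errors at most $\eta$. Among these points, output one with the smallest estimate as $x^+$.
\end{algorithmic}
\end{algorithm}

The next theorem is proved in Subsection \ref{pf:search}.

\begin{thm}[{\bf Complexity of Algorithm \ref{alg1}}]\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg1} has the following properties.
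\begin{enumerate}[label=(\roman*)]
\item $x^+\in S(x,\tau)$ and $x^+\in A\cup\{x\}$.
\item Let $x'\in\X\cap\B(x,t)$ be such that $u_x(x')$ lies in a box of $\mathscr U$, and every line segment in $S(x,\tau)$ that starts at $x'$ ends in $A$. Then $E(x^+)\le E(x')+\alpha t/2$.
\item Each box of dimension $k$ in $\mathscr U$ accounts for $\cO(K^k\log^2\eta^{-1})$ operations, and $K\le\lceil\sqrt{32mrL_d/\alpha}\,\rceil$.
\end{enumerate}
\end{thm}

\begin{rem}
If all $s_i$ equal $r/\rho$, then \eqref{ALstep} is a dual proximal step from $\rho v$, that is, an AL multiplier update with penalty parameter $\rho$ \cite{Roc}. For $\alpha=\eps$ and $t=\Theta(\eps)$ we have $\rho=\Theta(\eps^{-1})$, as in the last iteration of the method of \cite{LM}. The estimates $\rho v$ form a grid of mesh $\Theta(\sqrt\eps)$, and the updated multipliers represent $\Phi$ to accuracy $\cO(\eps^2)$. A fixed grid in \eqref{dual} would in general need mesh $\cO(\eps)$ for this accuracy. Mapping a grid through a proximal operator is a functional version of the polytope approximations of Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI}. Solving one convex problem for each piece follows \cite{PRA}.
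\end{rem}

\section{First-order methods for local minimax points}\label{sec:main}

For radii of order $\eps$, it suffices to repeat the multiplier search until it stops making progress.

\begin{algorithm}[H]
\caption{A first-order method for problem \eqref{prob}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $\eps\in(0,1)$, $\delta\in(0,\eps/(16L)]$, and $x^0$ from Assumption \ref{a2}.
\FOR{$k=0,1,\dots$}
\STATE Obtain $x^{k+1}$ from Algorithm \ref{alg1} with $(x,\alpha,t,\tau,\mathscr U,A)=(x^k,\eps,\delta,0,\{\R^m\},\X)$.
\STATE Estimate $\Psi(x^k)-\Psi(x^{k+1})$ with error at most $\eps\delta/8$. If the estimate is at most $3\eps\delta/8$, stop and output $x^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\bf Complexity of Algorithm \ref{alg2}}]\label{thm2}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg2} outputs an $(\eps,\delta)$-local minimax point of \eqref{prob} within $4\varrho\theta/(\eps\delta)+1$ iterations and $\cO(\delta^{-1}\eps^{-1-m/2}\log^2\delta^{-1})$ operations. For $\delta=\Theta(\eps)$, the latter bound is
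\[
\cO(\eps^{-2-m/2}\log^2\eps^{-1}).
\]
\end{thm}

The factor $\delta^{-1}$ is too large for small radii, so we now replace it by $\eps^{-1}$ times logarithms. Let
\begin{equation}\label{par}
J=\lceil\log_2\delta^{-1}\rceil,\qquad\alpha=\frac{\eps}{(J+3)^2},\qquad R=\frac{\alpha}{32L},\qquad t_j=2^{1-j}R.
\end{equation}
We call $d$ \emph{separable} if $d(x,y)=a(x)+\tilde d(y)$. In that case we may take $a=d(\cdot,y^0)$ for a fixed $y^0\in\Y$, and \eqref{ux} becomes $u_x(x')=a(x')-a(x)$.

Given a family $\mathscr F$ of boxes and a set $A$, the procedure $\mathrm{Refine}(\mathscr F,A)$ updates a current pair $(x,\tau)$ as follows.
\begin{quote}
For $j=0,\dots,J$, increase $\tau$ by $\alpha$, and then replace $x$ by the output of Algorithm \ref{alg1} with $t=t_j$ and $\mathscr U=\{Q-a(x):Q\in\mathscr F\}$.
\end{quote}
For $\mathscr F=\{\R^m\}$ this means $\mathscr U=\{\R^m\}$, and $d$ need not be separable. Our method for general $d$ starts at $x=x^0$ and runs the loop
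\begin{equation}\label{loop}
\text{repeat}\quad\bar x\leftarrow x,\ \ \tau\leftarrow0,\ \ \mathrm{Refine}(\{\R^m\},\X)\quad\text{until}\quad\|x-\bar x\|\le R/2.
\end{equation}

For separable $d$ one can save a dimension. Algorithm \ref{alg3} searches only on hyperplanes in the range of $a$ until it has trapped a solution, and it performs an expensive full-dimensional refinement only once. Trapping by hyperplanes is adapted from the work on smooth low-dimensional minimization in \cite{BM,HZ}. For the current $\bar x$ and a cube $Q$, write
\[
\cB=\X\cap\B(\bar x,R),\qquad\cT(Q)=\{\xi\in\cB:a(\xi)\in Q\},\qquad A(Q)=\cT(Q)\cup(\X\setminus\cB).
\]

\begin{algorithm}[H]
\caption{A first-order method for problem \eqref{prob} with separable $d$}\label{alg3}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $\delta$, the parameters \eqref{par}, $I=\lceil\log_2\alpha^{-1}\rceil$, and $x=x^0$.
\STATE Set $\bar x\leftarrow x$ and $\tau\leftarrow0$. Let $Q$ be the cube with center $a(\bar x)$ and side $4L_dR$.
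\FOR{$i=1,\dots,I$}
\STATE Divide $Q$ into $6^m$ equal cells. Let $\mathscr F$ consist of the $7m$ sections of $Q$ by the hyperplanes that bound these cells.
\STATE Run $\mathrm{Refine}(\mathscr F,A(Q))$. If $\|x-\bar x\|>R/2$, go to step 1.
\STATE Choose a cell containing $a(x)$. Replace $Q$ by a subcube of $3^m$ cells that contains this cell and all cells touching it. Increase $\tau$ by $\alpha$.
\ENDFOR
\STATE Run only the step $j=0$ of $\mathrm{Refine}(\{Q\},A(Q))$. If $\|x-\bar x\|>R/2$, go to step 1.
\STATE Increase $\tau$ by $4\alpha$, run $\mathrm{Refine}(\{Q\},\cT(Q))$, and output $x$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\bf Complexity for small radii}]\label{thm3}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\delta\in(0,\eps/(16L)]$, an $(\eps,\delta)$-local minimax point is found in $\tO(\eps^{-2-m/2})$ operations, by Algorithm \ref{alg2} if $\delta>R/2$ and by \eqref{loop} otherwise.
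\item If $d$ is separable, $m\ge1$, $\eps$ is sufficiently small and $\delta\in(0,\eps^4]$, then Algorithm \ref{alg3} finds such a point in $\tO(\eps^{-2-(m-1)/2})$ operations.
\end{enumerate}
In both cases the output lies within distance $\delta/2$ of a $2\eps$-directionally stationary point.
\end{thm}

Theorems \ref{thm2} and \ref{thm3} are proved in Subsection \ref{pf:main}, where we show that every output $x$ satisfies
\begin{equation}\label{goal}
\Psi(x)\le\Psi(x^0),\qquad\Psi(x)\le\Psi(x')+\eps\delta\quad\forall x'\in\X\cap\B(x,\delta).
\end{equation}

\begin{rem}
Property \eqref{goal} gives approximate KKT points for \emph{every} multiplier $\lambda$ of the inner problem at $x$. Indeed, $M_{x,\lambda}$ is $L$-strongly convex, majorizes $\Psi$ (Lemma \ref{l:transfer}), and equals $\Psi$ at $x$. Let $\xi$ be its minimizer. Along $[x,\xi]$, the function $\Psi$ lies below the linear function that starts at $\Psi(x)$ and decreases at rate $L\|\xi-x\|/2$. Hence $\|\xi-x\|\le2\eps/L$ by \eqref{goal}. The optimality condition for $\xi$ then shows that $(\xi,y^*(x))$ is an $\cO(\eps)$-KKT point in the sense of \cite{LM}, with inner multiplier $\lambda$.
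\end{rem}

\section{Lower bounds on the operation complexity}\label{sec:lower}

We now show that neither exponent can be improved. A method may be randomized and may use unlimited computation. It knows $f,q,c,d$ and $\X$, and it learns about $p$ through its values and its proximal operator with arbitrary stepsizes. The proof is given in Subsection \ref{pf:lower}.

\begin{thm}[{\bf Lower bounds}]\label{thm4}
Fix $m\ge1$ and $\varsigma\in(0,1]$. There is $c_0>0$ such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta\in[\varsigma\eps,\eps]$. For every method that uses at most $c_0\eps^{-2-m/2}$ operations, there is an instance on which, with probability at least $2/3$, its output is not an $(\eps,\delta)$-local minimax point.
\item For every method that uses at most $c_0\eps^{-2-(m-1)/2}$ operations, there is an instance on which, with probability at least $2/3$, its output is neither an $(\eps,\delta)$-local minimax point for any $\delta\in(0,\eps]$, nor within distance $\eps$ of a $2\eps$-directionally stationary point.
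\end{enumerate}
In these instances $f$ is quadratic, $d$ is linear and $c\equiv-1$. They satisfy Assumptions \ref{a1} and \ref{a2}, and all constants listed in Subsection \ref{notation} can be chosen to depend only on $m$.
\end{thm}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item Up to logarithmic factors, Theorem \ref{thm4}(i) matches Theorem \ref{thm2}, and Theorem \ref{thm4}(ii) matches Theorem \ref{thm3}(ii). For intermediate radii, and for small radii with nonseparable $d$, our bounds leave a gap of at most $\tO(\eps^{-1/2})$.
\item For $m\le2$, Algorithm \ref{alg2} has a better dependence on $\eps$ than the KKT methods of \cite{LM,ALDER} and gives a stronger guarantee. For $m\ge4$, no method with their complexity can guarantee local minimax points at radius $\Theta(\eps)$. For $m\ge5$, no such method can guarantee even directional stationarity.
\item The lower bounds concern the whole class \eqref{prob}, in which $p$ is accessed through operations. They do not exclude faster methods for a particular, explicitly given $p$.
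\end{enumerate}
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main results in Section \ref{sec:search}}\label{pf:search}

Theorem \ref{thm1} rests on two lemmas. The first uses strong concavity to transfer a multiplier from $x$ to $x'$.

\begin{lemma}\label{l:transfer}
Let $x,x'\in\X$ and $\lambda\in\B_r^+$. Then $M_{x,\lambda}\ge\Psi$ on $\X$. If $\lambda$ is an $\eta$-minimizer of $\psi(x,\cdot)-\langle u_x(x'),\cdot\rangle$ over $\B_r^+$, then
\[
M_{x,\lambda}(x')\le\Psi(x')+2\eta+3L\|x'-x\|^2.
\]
\end{lemma}

\begin{proof}
Fix $\bar y\in\Y$ and let $\Gamma(x,\lambda)=\psi(x,\lambda)-\cL(x,\bar y,\lambda)\ge0$. Put $e=\ell\|x'-x\|$ and $\hat y=y(x,\lambda)$. The function $\cL(x',\cdot,\lambda)-\cL(x,\cdot,\lambda)$ is $e$-Lipschitz on $\Y$. Together with strong concavity, this gives for all $y\in\Y$
\[
\cL(x',y,\lambda)-\cL(x',\bar y,\lambda)\le\Gamma(x,\lambda)-\tfrac\sigma2\|y-\hat y\|^2+e\|y-\hat y\|+e\|\hat y-\bar y\|.
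\]
Strong concavity also gives $\frac\sigma2\|\hat y-\bar y\|^2\le\Gamma(x,\lambda)$. Maximizing over $y$, we obtain
\begin{equation}\label{sqrt}
\sqrt{\Gamma(x',\lambda)}\le\sqrt{\Gamma(x,\lambda)}+e/\sqrt{2\sigma}.
\end{equation}
The same inequality holds with $x$ and $x'$ exchanged.

First take $\bar y=\hat y$. Then \eqref{sqrt} reads $0\le\psi(x',\lambda)-\cL(x',\hat y,\lambda)\le e^2/(2\sigma)$. By the smoothness of $\cL(\cdot,\hat y,\lambda)$ and $c$, the linearization errors in $M_{x,\lambda}(x')$ therefore total at most $\frac L2\|x'-x\|^2$ in absolute value. Hence
\begin{equation}\label{model}
0\le M_{x,\lambda}(x')-\big(p(x')+\varrho\|[c(x')]_+\|+\psi(x',\lambda)\big)\le L\|x'-x\|^2.
\end{equation}
With \eqref{dual}, this proves $M_{x,\lambda}\ge\Psi$.

Next take $\bar y=y^*(x')$. Let $\lambda'$ be a multiplier at $x'$, and let $\bar s=-d(x',\bar y)\ge0$. Then $\Gamma(x',\lambda')=0$ and $\langle\lambda',\bar s\rangle=0$, so \eqref{sqrt} yields $\Gamma(x,\lambda')\le e^2/(2\sigma)$. By \eqref{ux}, the function $\Gamma(x,\cdot)+\langle\cdot,\bar s\rangle$ differs from $\psi(x,\cdot)-\langle u_x(x'),\cdot\rangle$ by a constant. Comparing $\lambda$ with $\lambda'$ gives
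\[
\Gamma(x,\lambda)+\langle\lambda,\bar s\rangle\le\eta+e^2/(2\sigma).
\]
Using \eqref{sqrt} once more, together with $\langle\lambda,\bar s\rangle\ge0$, we get
\[
p(x')+\psi(x',\lambda)-\Phi(x')=\Gamma(x',\lambda)+\langle\lambda,\bar s\rangle
\le2\Gamma(x,\lambda)+\frac{e^2}\sigma+\langle\lambda,\bar s\rangle\le2\eta+\frac{2e^2}\sigma.
\]
The claim follows from \eqref{model} and $\ell^2/\sigma\le L$.
\end{proof}

The second lemma shows that the multipliers computed in Algorithm \ref{alg1} cover every shift in the box.

\begin{lemma}\label{l:net}
For every $u\in\prod_i[b_i,b_i+s_i]$, one of the multipliers found in step 3 of Algorithm \ref{alg1} is an $\eta$-minimizer of $g:=\psi(x,\cdot)-\langle u,\cdot\rangle$ over $\B_r^+$.
\end{lemma}

\begin{proof}
Let $\lambda^u$ minimize $g$ over $\B_r^+$. The number $u_i+s_i\lambda_i^u/r$ lies in $[b_i,b_i+2s_i]$, so it is within $s_i/K$ of a grid value. Thus some grid point $v$ satisfies $v_i=u_i+s_i\zeta_i/r$ with $|\zeta_i-\lambda_i^u|\le r/K$ for all $i$. (If $s_i=0$, take $\zeta_i=\lambda_i^u$.) Up to a constant, the objective of \eqref{ALstep} for this $v$ is $g(\lambda)+\frac1{2r}\sum_is_i(\lambda_i-\zeta_i)^2$. Its $(\eta/2)$-minimizer $\lambda$ therefore satisfies
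\[
g(\lambda)\le g(\lambda^u)+\frac{r\|s\|_1}{2K^2}+\frac\eta2\le g(\lambda^u)+\eta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
By the rule in the last step, $E(x^+)\le\Psi(x)$, and $E(x^+)\le E(\xi)+2\eta$ for every candidate $\xi$. This gives (i).

For (ii), note that $\|u_x(x')\|\le L_dt$ and $Lt^2\le\eta$. By Lemmas \ref{l:transfer} and \ref{l:net}, some computed $\lambda$ satisfies $M_{x,\lambda}(x')\le\Psi(x')+5\eta$. Let $\xi$ be the point computed from it. The function $M_{x,\lambda}+\tau\|\cdot-x\|$ is convex, majorizes $E$, and is at most $E(x')+6\eta$ at both $x'$ and $\xi$. Hence $E\le E(x')+6\eta$ on $[x',\xi]$.

If $E(x')+6\eta>\Psi(x)$, then (ii) follows from (i). Otherwise $[x',\xi]\subseteq S(x,\tau)$, so $\xi\in A$ is a candidate, and $E(x^+)\le E(x')+8\eta=E(x')+\alpha t/2$.

Finally, a box of dimension $k$ has at most $K^k$ grid points, and $\|s\|_1\le2mL_dt$. Statement (iii) follows from Lemma \ref{l:solve} in Appendix \ref{app}.
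\end{proof}

\subsection{Proof of the main results in Section \ref{sec:main}}\label{pf:main}

We first check that the penalty is large enough.

\begin{lemma}\label{l:pen}
We have $\Psi(x^0)-\min_\X\Psi\le\varrho\theta$. If $\eps\in(0,1)$ and $x\in\X$ satisfies \eqref{goal}, then $x$ is an $(\eps,\delta)$-local minimax point and lies within $\delta/2$ of a $2\eps$-directionally stationary point.
\end{lemma}

\begin{proof}
Let $g=\|[c]_+\|$. The oscillation of $\Phi$ is at most $\Delta\le\varrho\theta/2$, and $g(x^0)\le\theta/2$. This proves the first claim, and it shows that $g\le\theta$ wherever $\Psi\le\Psi(x^0)$. At a point with $0<g\le\theta$ we have $\nabla g=\nabla c\,[c]_+/g$. By Assumption \ref{a2}(i), the slope of $g$ on $\X$ there is at least $\delta_c\|[c]_+\|_1/g\ge\delta_c$.

Let $\hat x$ minimize $g+\frac{\delta_c}2\|\cdot-x\|$ over $\X\cap\B(x,\delta)$, and put $D=g(x)-g(\hat x)\ge\frac{\delta_c}2\|\hat x-x\|$. By \eqref{goal} and the choice of $\varrho$,
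\[
\eps\delta\ge\Psi(x)-\Psi(\hat x)\ge(\varrho-2L_\Phi/\delta_c)D\ge D+\|\hat x-x\|.
\]
Thus $\|\hat x-x\|<\delta$, so the slope of $g$ at $\hat x$ is at most $\delta_c/2$. This forces $g(\hat x)=0$, and so $g(x)=D\le\eps\delta$. The other condition in Definition \ref{def} holds because $\Phi\le\Psi$, with equality at feasible points.

Ekeland's principle \cite{Eke}, applied to $\Psi$ on $\X\cap\B(x,\delta)$, gives $\tilde x$ with $\|\tilde x-x\|\le\delta/2$ and $\Psi(\tilde x)\le\Psi(x)$ that minimizes $\Psi+2\eps\|\cdot-\tilde x\|$ on this set. The slope of $\Psi$ at $\tilde x$ is thus at most $2\eps$. If $g(\tilde x)>0$, this slope would be at least $\varrho\delta_c-L_\Phi\ge2$. Hence $\tilde x$ is feasible and $2\eps$-directionally stationary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Every iteration except the last decreases $\Psi$ by at least $\eps\delta/4$, so Lemma \ref{l:pen} bounds the number of iterations. At the last one, Theorem \ref{thm1}(ii) gives
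\[
\Psi(x^k)\le\Psi(x^{k+1})+\eps\delta/2\le\Psi(x')+\eps\delta\qquad\forall x'\in\X\cap\B(x^k,\delta).
\]
Hence \eqref{goal} holds and Lemma \ref{l:pen} applies. The operation count follows from Theorem \ref{thm1}(iii).
\end{proof}

We turn to small radii. A \emph{pass} is the part of \eqref{loop} or Algorithm \ref{alg3} during which $\bar x$ is fixed. If $x^+\in S(x,\tau)$ and $\tau^+\ge\tau$, the triangle inequality gives $S(x^+,\tau^+)\subseteq S(x,\tau)$. So the current set $S(x,\tau)$ only shrinks during a pass, and all iterates of the pass lie in $S(\bar x,\alpha)$. Every pass except the last therefore decreases $\Psi$ by more than $\alpha R/2$, and
\begin{equation}\label{passes}
\text{the number of passes is at most }\ 1+2\varrho\theta/(\alpha R)=\tO(\eps^{-2}).
\end{equation}

\begin{lemma}\label{l:refine}
Suppose that $\mathrm{Refine}(\mathscr F,A)$ starts from $(x,\tau)$ with $x\in\cB$. Let $W\subseteq\cB$ be such that every segment in $S(x,\tau)$ that starts in $W$ ends in $A$. Suppose also that $\mathscr F=\{\R^m\}$, or that $d$ is separable and $\mathscr F$ covers $a(W)$. Then after step $j$ the current pair satisfies
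\begin{equation}\label{inv}
\Psi(x')+\tau\|x'-x\|\ge\Psi(x)-\alpha t_j/2\qquad\forall x'\in W.
\end{equation}
The error $\alpha t_j/2$ equals $\alpha R$ for $j=0$ and is at most $\alpha R\delta$ for $j=J$.
\end{lemma}

\begin{proof}
The hypothesis on segments persists because $S(x,\tau)$ shrinks. Consider step $j$, after $\tau$ has been increased, and let $x'\in W$. We claim that $E(x^+)\le E(x')+\alpha t_j/2$.

If $\|x'-x\|\le t_j$, which always holds for $j=0$, this is Theorem \ref{thm1}(ii). Otherwise, \eqref{inv} for $j-1$ and the increase of $\tau$ give
\[
E(x')\ge\Psi(x)-\alpha t_j+\alpha\|x'-x\|\ge\Psi(x)\ge E(x^+).
\]
This proves the claim. Since $\|x'-x\|\le\|x'-x^+\|+\|x^+-x\|$, it implies \eqref{inv} with $x^+$ in place of $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
By Lemma \ref{l:pen}, it suffices to prove \eqref{goal} and to count operations. The first part of \eqref{goal} holds because $\Psi$ never increases.

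(i) If $\delta>R/2$, then $\delta^{-1}=\tO(\eps^{-1})$ and we use Theorem \ref{thm2} and its proof. Otherwise the output of \eqref{loop} satisfies $\X\cap\B(x,\delta)\subseteq\cB$. Lemma \ref{l:refine} with $W=\cB$ gives \eqref{goal}, since $\tau+\alpha R\le(J+2)\alpha\le\eps$. Each pass costs $\tO(\eps^{-m/2})$ operations, and \eqref{passes} completes the count.

(ii) We have $\delta J^6\le\eps^3\delta^{1/4}J^6$, and $\delta^{1/4}J^6\to0$ as $\delta\to0$. So for sufficiently small $\eps$,
\begin{equation}\label{small}
(L_\Psi+1)\delta<\alpha^2R/2.
\end{equation}
In particular $\delta\le\alpha/6$ and $I\le J$. Throughout a pass,
\begin{equation}\label{tau}
\tau\le\big(I(J+2)+5+(J+1)\big)\alpha\le\eps-\alpha.
\end{equation}
Call $x'\in\X$ \emph{blocked} if its distance from the current set $S(x,\tau)$ exceeds $\delta$. A blocked point stays blocked for the rest of the pass. By \eqref{small} and the Lipschitz continuity of $\Psi$, a sufficient condition for being blocked is
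\begin{equation}\label{block}
\Psi(x')+\tau\|x'-x\|\ge\Psi(x)+\alpha^2R/2.
\end{equation}
We claim that after step 1, and after each execution of step 5,
\begin{equation}\label{trap}
x\in\cT(Q),\quad\text{and every $x'\in\cB$ with $a(x')\in\partial Q$ is blocked.}
\end{equation}
After step 1 there is no such $x'$, because $a$ is $L_d$-Lipschitz.

Assume \eqref{trap}. A segment from $\cT(Q)$ to $\X\setminus A(Q)$ lies in $\cB$ and contains a point $x'$ with $a(x')\in\partial Q$, so it is not contained in $S(x,\tau)$. Lemma \ref{l:refine} thus applies in step 4, with $W$ the set of $x'\in\cB$ for which $a(x')$ lies in a member of $\mathscr F$. If the pass continues, then $x\in A(Q)\cap\cB=\cT(Q)$, so step 5 is well defined.

Each facet of the new cube lies in a member of $\mathscr F$. Either it lies in the boundary of the old cube, or its distance from $a(x)$ is at least the side of a cell. This side is at least $4L_dR\,2^{1-I}/6\ge\frac23L_d\alpha R$. If $x'\in\cB$ is mapped to a facet of the second kind, then $\|x'-x\|\ge\frac23\alpha R$. After the increase of $\tau$ in step 5, \eqref{inv} gives
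\[
\Psi(x')+\tau\|x'-x\|-\Psi(x)\ge\tfrac23\alpha^2R-\alpha R\delta\ge\alpha^2R/2.
\]
So $x'$ is blocked, and \eqref{trap} is proved.

In step 7, Lemma \ref{l:refine} applies with $W=\cT(Q)$. Suppose that the pass continues, and let $x'\in\cT(Q)$ satisfy $\|x'-\bar x\|=R$. Then $\|x'-x\|\ge R/2$. After $\tau$ is increased by $4\alpha$, inequality \eqref{block} holds, because $2\alpha R-\alpha R\ge\alpha^2R/2$.

Now every segment from $\cT(Q)$ to $\X\setminus\cT(Q)$ contains a blocked point, namely its last point in $\cT(Q)$. This has two consequences. First, Lemma \ref{l:refine} applies in step 8 with $W=A=\cT(Q)$. Second, the output $x$, which lies in $\cT(Q)\cap S(x,\tau)$, satisfies $\X\cap\B(x,\delta)\subseteq\cT(Q)$. Property \eqref{goal} then follows from \eqref{inv} and \eqref{tau}.

It remains to count operations. The boxes in step 4 have dimension $m-1$, so this step costs $\tO(\eps^{-(m-1)/2})$ operations per pass. In step 7 the side of $Q$ is at most $4L_d\alpha R$ and $\eta=\alpha R/8$, so $K=\cO(1)$. Step 8 costs $\tO(\eps^{-m/2})$ operations and is executed once. The bound now follows from \eqref{passes}.
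\end{proof}

\subsection{Proof of the main results in Section \ref{sec:lower}}\label{pf:lower}

The hard instance is a randomly rotated chain of $T=\Theta(\eps^{-2})$ coordinates, in the spirit of \cite{CDHS}; see \cite{WS} for random rotations against proximal oracles. We mask each link of the chain. The mask is lifted only by one of $N$ disjoint spherical caps, and an operation can test only one cap. The coupled constraints supply the concave term that allows the caps to be hidden in a convex function $p$.

\paragraph{The chain.}
Fix nondecreasing $C^2$ functions $\chi,\kappa$ with bounded second derivatives such that
\begin{align*}
&\chi=0\text{ on }(-\infty,1],\qquad\chi=1\text{ on }[2,\infty),\qquad\chi'\le2,\\
&0\le\kappa\le5,\qquad\kappa'\le1,\qquad\kappa'=1\text{ on }[-2,2].
\end{align*}
Let $\gamma=20\eps$ and $T=\lfloor(104\gamma)^{-2}\rfloor$. For $z\in\R^T$, with $z_0:=2$, define
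\[
C(z)=\sum_{i=1}^T\big([-1-z_i]_+-\chi(z_{i-1})\kappa(z_i)\big),\qquad
\beta_j(z)=\chi(z_{j-1})\kappa(z_j)-5\sum_{i=j}^T\chi(2z_i),
\]
and let $\beta=\max\{0,\beta_1,\dots,\beta_T\}\le5$. The following facts are immediate.
\begin{enumerate}[label=(C\arabic*)]
\item In each coordinate, $C$ is nonincreasing and $12$-Lipschitz. Also, $-20\le\partial_i\beta_j\le10$.
\item If $\beta_j(z)>0$, then $z_{j-1}>1$ and $z_i<1$ for all $i\ge j$. So at most one $\beta_j(z)$ is positive.
\item There is an absolute constant $\ell_0$ such that $C+\frac{\ell_0}2\|\cdot\|^2$ and all $C+\beta_j+\frac{\ell_0}2\|\cdot\|^2$ are convex. Indeed, the smooth terms have tridiagonal Hessians with bounded entries.
\end{enumerate}

\paragraph{The caps.}
The two statements of the theorem use the following parameters:
\[
\begin{array}{lllll}
\text{Case (i):}&\zeta=\delta/4,&U=\B(0,\zeta)\subset\R^m,&\mu=5\gamma^2/\zeta,&\vartheta=0;\\[2pt]
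\text{Case (ii):}&\zeta=0,&U=\B(0,1)\subset\R^m,&\mu=40\gamma,&\vartheta=1/40.
\end{array}
\]
In both cases $\mu=\Theta(\eps)$, and we assume $\mu<1$. For $u\in\R^m$ put $\hat u=(u,\zeta)\in\R^{m+1}$ and $h(u)=\|\hat u\|$.

The set $\{\hat u/\|\hat u\|:u\in U,\ \hat u\ne0\}$ is an $m$-dimensional spherical cap of angular radius $\pi/4$ in Case (i), and an $(m-1)$-dimensional unit sphere in Case (ii). By a volume argument, it contains a set $\mathcal N$ of even cardinality $N\ge2$, with pairwise distances at least $3\sqrt\mu$, such that
\begin{equation}\label{N}
N=\Omega(\eps^{-m/2})\ \text{ in Case (i)},\qquad N=\Omega(\eps^{-(m-1)/2})\ \text{ in Case (ii)}.
\end{equation}
For $\nu\in\mathcal N$ let $\mathrm{cap}(\nu)=\{\lambda\in\R^{m+1}:\|\lambda\|\le1,\ \langle\lambda,\nu\rangle>1-\mu\}$. This set lies in $\B(\nu,\sqrt{2\mu})$, so the caps are pairwise disjoint. Define
\[
h_\nu(u)=\max\{\langle\lambda,\hat u\rangle:\|\lambda\|\le1,\ \lambda\notin\mathrm{cap}(\nu)\},\qquad D_\nu=h-h_\nu\ge0.
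\]
Let $\varphi$ be the angle between $\hat u$ and $\nu$, and let $\varphi_0=\arccos(1-\mu)$. A planar computation gives
\begin{equation}\label{dent}
D_\nu(u)=\|\hat u\|\big(1-\cos[\varphi_0-\varphi]_+\big).
\end{equation}
In particular, $D_\nu(u)=\mu\|\hat u\|$ when $\varphi=0$.

\paragraph{The instance.}
Let $\nu_1,\dots,\nu_T\in\mathcal N$, and let $e_1,\dots,e_T\in\R^{n_0}$ be orthonormal. Write $x=(u,w)\in\X:=U\times\B(0,1)\subset\R^m\times\R^{n_0}$ and $z_i=\langle e_i,w\rangle/\gamma$. On $\X$ and $\Y:=[-2,2]^m$ define
\begin{align*}
p(x)&=\vartheta\mu\|u\|+\tfrac{\ell_0}2\|w\|^2+\gamma^2C(z)+\max\Big\{h(u),\ \max_{j\le T}\big[h_{\nu_j}(u)+\gamma^2\beta_j(z)\big]\Big\},\\
f(x,y)&=-\tfrac{\ell_0}2\|w\|^2+\langle\mathbf1,y-u\rangle-\tfrac12\|y-u\|^2,\qquad q(y)=h(y),\qquad d(x,y)=y-u.
\end{align*}
By (C3), $p$ is convex. By (C1) and $\gamma\sqrt T\le1/104$, it is Lipschitz with an absolute constant. Assumptions \ref{a1} and \ref{a2} hold with $\sigma=\delta_d=\delta_c=1$, $\hat y_x=-2\cdot\mathbf1$, $\theta=1/2$, $x^0=0$, and the other constants depending only on $m$.

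For $y\le u$ we have $\langle\mathbf1,y-u\rangle\le-\|y-u\|\le h(y)-h(u)$, and hence $y^*(x)=u$. Let $\nu(w)=\nu_j$ if $\beta_j(z)>0$, and $\nu(w)=\nu_1$ if $\beta(z)=0$. By (C2),
\begin{equation}\label{Phi}
\Phi(u,w)=\vartheta\mu\|u\|+\gamma^2C(z)+\big[\gamma^2\beta(z)-D_{\nu(w)}(u)\big]_+.
\end{equation}

The next lemma shows that there is no solution before the end of the chain.

\begin{lemma}\label{l:nosol}
Let $x\in\X$ satisfy $z_T<1/2$. In Case (i), $x$ is not an $(\eps,\delta)$-local minimax point. In Case (ii), the same holds for every $\delta\in(0,\eps]$, and $\Phi$ has slope at least $5\eps$ throughout $\X\cap\B(x,\eps)$.
\end{lemma}

\begin{proof}
We use an elementary fact. Suppose that a continuous function $g$ on a closed set $Z$ has slope greater than $s$ throughout $Z\cap\B(x,t)$, where $x\in Z$. Then a minimizer $x'$ of $g+s\|\cdot-x\|$ over $Z\cap\B(x,t)$ must satisfy $\|x'-x\|=t$, and so
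\begin{equation}\label{drop}
g(x')\le g(x)-st.
\end{equation}
Note also that $z_T<2$ throughout $\B(x,\eps)$.

Let $H(w)=\gamma^2(C(z)+\vartheta\beta(z))$. By (C1), $H$ is Lipschitz with constant $13\gamma\sqrt T\le1/8$. Take any $w\in\B(0,1)$ with $z_T<2$, let $j$ be the first index with $z_j<2$, and put $w_t=w+t(e_j-2\gamma w)$. If $\|w\|=1$, then $\langle w,e_j-2\gamma w\rangle=\gamma(z_j-2)<0$. So in all cases $w_t\in\B(0,1)$ for small $t>0$.

Since $\chi(z_{j-1})=1$, the function $C$ decreases at rate at least $1$ as $z_j$ increases, while $\vartheta\beta$ increases at rate at most $1/4$. Thus, for small $t>0$,
\begin{equation}\label{Hdrop}
H(w_t)\le H(w)-\tfrac34\gamma t+\tfrac18\cdot2\gamma t=H(w)-\gamma t/2,\qquad\|w_t-w\|\le1.1\,t.
\end{equation}
Moreover, $\gamma^2\beta$ changes by at most $20\gamma t+20\gamma\sqrt T\cdot2\gamma t\le21\gamma t$ between $w$ and $w_t$.

\emph{Case (i).} Write $x=(u,w)$. By \eqref{Hdrop} and \eqref{drop} with $s=\gamma/5$, there is $w'\in\B(0,1)$ with $\|w'-w\|\le\delta/2$ and $H(w')\le H(w)-2\eps\delta$. Choose $u'\in U$ such that $(u',\zeta)$ is a positive multiple of $\nu(w')$. Then $\|u'-u\|\le\delta/2$ and $D_{\nu(w')}(u')\ge\mu\zeta=5\gamma^2$. By \eqref{Phi},
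\[
\Phi(u',w')=H(w')\le H(w)-2\eps\delta\le\Phi(u,w)-2\eps\delta.
\]

\emph{Case (ii).} We show that $\Phi$ has slope at least $\gamma/4=5\eps$ at every $(u,w)\in\X$ with $z_T<2$. The remaining claim then follows from \eqref{drop}. Regard $\nu=\nu(w)$ as a vector in $\R^m$, and put $u^*(w)=\gamma^2\beta(z)\nu/\mu\in U$. Since $\vartheta\mu=\gamma$, we have $\Phi(u^*(w),w)=H(w)$. There are four possibilities.
\begin{itemize}
\item $u=u^*(w)$. For small $t$, either $u=0$ or $\nu(w_t)=\nu$. In both cases $\|u^*(w_t)-u\|\le21t/40$. The point $(u^*(w_t),w_t)$ is thus within $2t$ of $(u,w)$, and \eqref{Hdrop} gives the claim.
\item $u=s\nu\ne u^*(w)$ with $s\ge0$. On this ray, $\Phi$ equals $\gamma s+[\gamma^2\beta-\mu s]_+$ plus a constant. It decreases toward $u^*(w)$ at rate at least $\gamma$.
\item $u\ne0$ and $\varphi\ge\varphi_0$. Moving $u$ toward $0$ keeps $D_\nu=0$ and decreases $\Phi$ at rate $\gamma$.
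\item $u\ne0$ and $0<\varphi<\varphi_0$. Decrease $\varphi$ along the level curve of $D_\nu$ in the plane spanned by $u$ and $\nu$. By \eqref{dent}, $\|u\|$ decreases, and the ratio of radial to tangential speed is $\cot((\varphi_0-\varphi)/2)\ge1$. So $\Phi$ decreases at rate at least $\gamma/\sqrt2$.\qedhere
\end{itemize}
\end{proof}

We next describe what an operation reveals. For $j\le T$ let $\bar z=(z_1,\dots,z_{j-1},\frac12,\dots,\frac12)$, and for $\|\lambda\|\le1$ define on $\X$
\begin{align*}
G(x)&=\max\Big\{h(u),\ \max_{i<j}\big[h_{\nu_i}(u)+\gamma^2\beta_i(\bar z)\big]\Big\},\\
p^j_\lambda(x)&=\vartheta\mu\|u\|+\tfrac{\ell_0}2\|w\|^2+\gamma^2C(\bar z)+\max\big\{G(x),\ \langle\lambda,\hat u\rangle+\gamma^2\beta_j(\bar z)\big\}.
\end{align*}
Let $p^j$ be the same function with $\|\hat u\|$ in place of $\langle\lambda,\hat u\rangle$. By (C3), these functions are maxima of convex functions. They depend only on $\mathcal H_j:=(\nu_i,e_i)_{i<j}$.

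A \emph{query} is a value or proximal evaluation. With a query to $p^j$ we associate a pair $(\bar\xi,\lambda)$. The point $\bar\xi\in\X$ is the query point of a value query, or the answer to a proximal query. The vector $\lambda$ is a subgradient of the norm at the vector $\hat u$ of $\bar\xi$, so that $p^j_\lambda(\bar\xi)=p^j(\bar\xi)$. For a proximal query, we take a subgradient that occurs in the optimality condition for $\bar\xi$, written with the subdifferential rule for a maximum. Then $\bar\xi$ also answers the same query to $p^j_\lambda$. Ties are broken by a fix rule depending only on $\mathcal H_j$ and the query.

\begin{lemma}\label{l:hide}
If $\lambda\notin\mathrm{cap}(\nu_j)$ and $\bar\xi$ lies in $\Omega_j:=\{x\in\X:|z_i|<1/2\ \ \forall i\ge j\}$, then the query has the same answer for $p$ as for $p^j$.
\end{lemma}

\begin{proof}
On $\Omega_j$ put $k=\chi(z_{j-1})\kappa(z_j)$ and $\bar k=\chi(z_{j-1})\kappa(\frac12)$, so that $0\le k\le\bar k$. We have $C(z)+k=C(\bar z)+\bar k$, $\beta_j(z)=k$ and $\beta_j(\bar z)=\bar k$. Also $\beta_i(z)=\beta_i(\bar z)$ for $i<j$, and $\beta_i(z)=0$ for $i>j$. Hence, with a common function $P$,
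\begin{gather*}
p=P+\max\{G-\gamma^2k,\ h_{\nu_j}\},\\
p^j_\lambda=P+\max\{G-\gamma^2\bar k,\ \langle\lambda,\hat u\rangle\},\qquad p^j=P+\max\{G-\gamma^2\bar k,\ h\}.
\end{gather*}
Since $\lambda\notin\mathrm{cap}(\nu_j)$, this shows $p^j_\lambda\le p$. If $\chi(z_{j-1})=0$, then $k=\bar k$. Otherwise $G=h$ by (C2). In both cases $p\le p^j$.

Thus $p^j_\lambda\le p\le p^j$ on a neighborhood of $\bar\xi$ in $\X$, with equalities at $\bar\xi$. This settles value queries. For a proximal query, it shows that $\bar\xi$ is a local minimizer of the proximal problem for $p$. That problem is strongly convex, so $\bar\xi$ is its solution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
Draw $\nu_1,\dots,\nu_T$ independently and uniformly from $\mathcal N$, and independently draw a uniformly random orthonormal family $e_1,\dots,e_T$. By conditioning on its random seed, we may assume that the method is deterministic. Value queries outside $\X$ carry no information and are ignored. We treat the output as one last value query, after projecting it onto $\X$; an output outside $\X$ is not a local minimax point, and the projection does not increase its distance from any point of $\X$. Suppose that there are at most $N_0:=NT/8$ queries in all.

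We run the method against a simulated oracle with stages $j=1,\dots,T$. A \emph{trial} at stage $j$ computes the pair $(\bar\xi,\lambda)$ for the current query and $p^j$. If $\lambda\notin\mathrm{cap}(\nu_j)$, the trial is a miss and the answer for $p^j$ is returned. Otherwise stage $j$ ends, and the same query is tried at stage $j+1$. The simulation stops if stage $T$ ends. The sequence of trials at stage $j$, continued as if all of them were misses, is determined by $\mathcal H_j$.

Given $\mathcal H_j$, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n_0-T$. For $\|w\|\le1$, Chebyshev's inequality bounds the probability of $|\langle e_i,w\rangle|\ge\gamma/2$ by $4/(\gamma^2(n_0-T))$. Take $n_0\ge T+24T^2N_0/\gamma^2$. By a union bound, with probability at least $5/6$, every trial at every stage $j$ has $\bar\xi\in\Omega_j$. On this event, all returned answers are correct for $p$ by Lemma \ref{l:hide}.

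Call a stage \emph{quick} if it ends within $N/2$ trials. The caps are disjoint and $\nu_j$ is independent of $\mathcal H_j$, so stage $j$ is quick with conditional probability at most $1/2$. By the Azuma--Hoeffding inequality, the probability of at least $3T/4$ quick stages is at most $e^{-T/8}$, which is below $1/6$ for small $\eps$. A stage that ends without being quick answers at least $N/2$ queries, so there are at most $T/4$ such stages. Hence, with probability at least $5/6$, stage $T$ does not end.

With probability at least $2/3$ both events occur. The simulated run is then the true run, and its last query point has $|z_T|<1/2$. The same probability bound therefore holds for some fixed instance. The theorem follows from Lemma \ref{l:nosol}, \eqref{N} and $T=\Theta(\eps^{-2})$.
\end{proof}

\appendix

\section{Solving the convex subproblems}\label{app}

We use two standard results. First, the proximal gradient method converges linearly, in value and in argument, on the sum of a smooth strongly convex function and a closed convex function.

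The second concerns the ellipsoid method \cite[Section 5.2]{BTN}, which is bisection in dimension one. Let $Z$ be $\B_r^+\subset\R^k$ or a compact interval, and let $g$ be convex and differentiable on $Z$ with oscillation at most $V$. Then the method finds an $\eta$-minimizer with $\cO(k^2\log(2+kV/\eta))$ evaluations of $g$ and $\nabla g$. Errors of $\eta/4$ in $g$ and $\eta/(4\,\mathrm{diam}\,Z)$ in $\nabla g$ are harmless. Indeed, a cut at an iterate then removes only points whose value is at least that of the iterate minus $\eta/4$. The usual volume argument gives an $(\eta/2)$-minimizer among the iterates, and selecting by inexact values loses at most $\eta/2$.

\begin{lemma}\label{l:solve}
For $\eta\in(0,1/2]$, each of the following takes $\cO(\log^2\eta^{-1})$ operations: finding an $\eta$-minimizer of \eqref{ALstep}; computing $\Psi(x)$ within $\eta$; and finding an $\eta$-minimizer of $M_{x,\lambda}+\tau\|\cdot-x\|$, where $\tau\in[0,1]$.
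\end{lemma}

\begin{proof}
The proximal gradient method computes $y(x,\lambda)$ and $\psi(x,\lambda)$ to any accuracy polynomial in $\eta$ with $\cO(\log\eta^{-1})$ operations. The convex function $\psi(x,\cdot)$ has the bounded gradient $-d(x,y(x,\cdot))$. The first two claims thus follow from the ellipsoid method on $\B_r^+$ and \eqref{dual}.

For the third, we may replace $y(x,\lambda)$ in the model by such an approximation, which changes the model by at most $\eta/8$ on $\X$. Call the resulting model $M$. For $b\in[\eta/2,1+\mathrm{diam}\,\X]$ let
\[
g(b)=\min_\xi\Big\{M(\xi)+\frac\tau2\Big(\frac{\|\xi-x\|^2}b+b\Big)\Big\},
\]
with minimizer $\xi_b$. The objective here majorizes $M+\tau\|\cdot-x\|$, and $\min g$ exceeds the minimum of the latter by at most $\eta/4$. The function $g$ is convex, with $g'(b)=\frac\tau2(1-\|\xi_b-x\|^2/b^2)$. The objective is also $\cO(\eta^{-1})$-Lipschitz in $\xi$ on $\X$. By bisection in $b$, it therefore suffices to compute $\xi_b$ to an accuracy polynomial in $\eta$ with $\cO(\log\eta^{-1})$ operations.

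To do so, write $\varrho\|[\,\cdot\,]_+\|=\max_{\pi\in\B_\varrho^+}\langle\pi,\cdot\rangle$ and pass to the dual problem in $\pi\in\R^l$. For each $\pi$, the minimizer $\xi(\pi)$ of the Lagrangian is given by one proximal evaluation of $p$, and it provides the dual value and gradient. By strong convexity, a dual gap of $\eta'$ implies $\frac L2\|\xi(\pi)-\xi_b\|^2\le\eta'$. The ellipsoid method on $\B_\varrho^+$ completes the proof.
\end{proof}

\end{document}
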